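# Mutual Information and the Weak Recovery Threshold for a Poisson Autoregression on a Hidden Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the counts of a nonlinear Poisson autoregression reveal about the communities of the dense Stochastic Block Model on which it runs, when no edge is observed. The parameters and the community sizes are known, the dynamics are stable, and the jump rate is continuously differentiable near equilibrium. All communities have the same mean-field intensity, bounded away from zero, so the mean-field likelihood does not depend on the labels. For $N$ nodes observed during a time $T\sim\tau N$, we prove a finite-dimensional variational formula for the mutual information between labels and counts. It holds for any fixed number of communities and for summable kernels of either sign, and it yields the exact threshold in $\tau$ for clustering better than chance. For two symmetric communities, such clustering is possible if and only if
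$$\frac{\tau}{2\pi}\int_{-\pi}^{\pi}\big(|1-\hat g(\omega)|^{-2}-1\big)^2\,d\omega>1,$$
where $g$ is the linearised contrast between the within-community and between-community kernels. A spectral method reaches this threshold in $\mathcal O(NT\log N)$ operations.

## 1 Introduction

In recordings of spike trains, case counts or financial orders, one often sees the activity of every node and none of the connections. The aim is then to group the nodes into communities from their activity alone, and the basic question is how long the recording has to be.

For Hawkes processes on large graphs, mean-field limits were obtained by Delattre, Fournier and Hoffmann (2016) and, on inhomogeneous random graphs, by Agathe-Nerine (2022). Delattre and Fournier (2016) showed that fluctuations of the individual rates around the limit identify the density of a hidden Erdős–Rényi graph.

In discrete time, Armillotta and Fokianos (2024) treat Poisson autoregressions on a known graph. Khabou, Marks, Corneck and Cohen (2026) take the graph to be a Stochastic Block Model (SBM), prove a mean-field approximation, and use it for fast inference with known labels. They ask about clustering with unknown labels, and about the information that the approximation discards. The two questions meet when the communities have equal mean-field intensities, as in every symmetric SBM. The approximation then discards all information on the labels.

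When the graph itself is observed, the two-community threshold predicted by Decelle et al. (2011) was proved by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). Deshpande, Abbe and Montanari (2017) computed the mutual information for large degrees. For node data without edges, Peixoto (2019) and Hoffmann et al. (2020) give Bayesian procedures, while Berthet, Rigollet and Srivastava (2019) and Schaub, Segarra and Tsitsiklis (2020) give guarantees from independent samples.

The closest results for a single trajectory concern binary Markov chains. Chevallier and Ost (2024) separate excitatory from inhibitory nodes with vanishing error when $T\gg N$ up to logarithms, and show that this order is nearly optimal. Coelho et al. (2026) compute the limiting means and covariances on an SBM and leave detection open. Neither work locates a threshold within the regime $T\asymp N$.

We work in that regime, with known parameters and under Assumptions 2.1 and 2.2 below (stability, equal positive mean-field intensities, local smoothness). We obtain four results.

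1. We compute the limiting mutual information between labels and counts, for any fixed number of communities and arbitrary summable kernels.
2. We deduce the exact threshold for weak recovery in the same generality.
3. For two symmetric communities, we show that the threshold is of Kesten–Stigum type for every stable kernel. With many communities it can be strictly smaller than the Kesten–Stigum value.
4. In every symmetric model, we reach the Kesten–Stigum value in nearly linear time.

The main difficulty is that the random edges move each intensity by as much as the community signal does, so the graph cannot be replaced by its mean. We show that their time-varying contribution cancels in relative entropy, which reduces the problem to a Gaussian one. The Gaussian problem has spikes of both signs, and its potential need not be convex.

To solve it we adapt the interpolation of Barbier and Macris (2019) and Barbier et al. (2019), the order-preserving paths and I-MMSE variance argument of Reeves (2020), and the Hamilton–Jacobi approach of Mourrat (2020) and Chen, Mourrat and Xia (2022). Lindeberg's method is used as in Korada and Montanari (2011). Our spectral method is a frequency-domain analogue of those developed for phase retrieval by Lu and Li (2020), Mondelli and Montanari (2019) and Luo, Alghamdi and Lu (2019). The special difficulty of negative spikes appears in Perry et al. (2018).

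Section 2 defines the model and the limiting functionals. Section 3 states the general results, Section 4 treats the symmetric model, and Section 5 discusses the scope. Appendix A contains technical lemmata and Appendix B the proofs.

## 2 Definitions and preliminary results

### 2.1 General definitions and notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The symbol $\preceq$ is the positive semidefinite order. A function of a symmetric matrix has an *order-preserving gradient* if the derivative of its gradient maps positive semidefinite matrices to positive semidefinite matrices.

Kernels vanish at lags $t\le0$ and time series vanish at times $t\le0$. We set
$$(\phi*x)_t=\sum_k\phi_{t-k}x_k,\qquad \mathcal S(\phi)=\sum_t\phi_t,\qquad \hat\phi(\omega)=\sum_t\phi_te^{-\mathrm it\omega},\qquad \oint F=\frac1{2\pi}\int_{-\pi}^\pi F(\omega)\,d\omega .$$
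Mutual information and relative entropy are denoted by $\mathrm I$ and $\mathrm{KL}$, and $\gamma$ is the standard Gaussian measure in any dimension. The model parameters are fixed, and limits are taken as
$$N\to\infty,\qquad T/N\to\tau\in(0,\infty).$$
Constants $c,C>0$ do not depend on $N$.

### 2.2 The stochastic block model with hidden labels

Fix $q\ge2$ and proportions $\alpha_1,\dots,\alpha_q>0$, and let $N$ be such that each $N\alpha_h$ is an integer. The labelling $\sigma$ is uniform on the set $\mathcal C_N$ of labellings with exactly $N\alpha_h$ nodes in class $h$. Given $\sigma$, the edges $\xi^{j\to i}$, $1\le i,j\le N$, are independent Bernoulli variables with parameters $p^{\sigma_j\to\sigma_i}$. The adjacency matrix $\Xi$ has $(i,j)$ entry $\xi^{j\to i}$. Put
$$\tilde\xi^{j\to i}=\xi^{j\to i}-p^{\sigma_j\to\sigma_i},\qquad d_i^\ell=\frac1N\sum_{j:\sigma_j=\ell}\tilde\xi^{j\to i},\qquad E^N=\Big\{\max_i|d_i|\le N^{-1/4}\Big\}.$$
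The event $E^N$ is independent of $\sigma$. By Hoeffding's inequality it has probability at least $1-CNe^{-c\sqrt N}$.

We encode class $h$ by the vector $u(h)=e_h/\sqrt{\alpha_h}\in\mathbb R^q$ and set $u_i=u(\sigma_i)$. The $N\times q$ matrix $U=U_\sigma$ with rows $u_i^\top/\sqrt N$ satisfies $U^\top U=I$. Let
$$a=(\sqrt{\alpha_h})_{h\le q},\qquad Q_0=aa^\top,\qquad \mathcal Q=\{Q\text{ real symmetric}:\ Q_0\preceq Q\preceq I\}.$$
Note that $\langle u_i,a\rangle=1$ and $N^{-1}\sum_iu_i=a$.

### 2.3 Poisson autoregression on an SBM graph

Let $\psi$ be non-negative, non-decreasing and $L$-Lipschitz, and let $\phi^{\ell\to h}$ be real summable kernels. Given independent unit-rate Poisson processes $\Pi^i_t$, define for $1\le t\le T$
$$Y^i_t=\Pi^i_t(\lambda^i_t),\qquad\lambda^i_t=\psi(x^i_t),\qquad x^i_t=\mu^{\sigma_i}+\frac1N\sum_j\xi^{j\to i}(\phi^{\sigma_j\to\sigma_i}*Y^j)_t .$$
The mean-field intensities are
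$$\bar\lambda^h_t=\psi(\bar x^h_t),\qquad \bar x^h_t=\mu^h+\sum_\ell\alpha_\ell p^{\ell\to h}(\phi^{\ell\to h}*\bar\lambda^\ell)_t .$$

**Assumption 2.1.** The matrix $\bar M_{h\ell}=L\alpha_\ell p^{\ell\to h}\mathcal S(|\phi^{\ell\to h}|)$ has spectral radius $\rho(\bar M)<1$.

This is the weakest stability condition in Khabou et al. (2026). By their Proposition 2.4, $\bar\lambda_t^h$ converges as $t\to\infty$. Hence $\bar x^h_t$ has a limit $x^h_\infty$.

**Assumption 2.2.** The intensity $\bar\lambda^h_t=\bar\lambda_t$ does not depend on $h$, and $\inf_t\bar\lambda_t>0$. The function $\psi$ is continuously differentiable near each $x^h_\infty$.

The first condition plays the role of equal average degrees in the usual SBM. If it fails at some time $t$, the counts at that single time already distinguish some of the classes. We write $\lambda_\infty=\lim_t\bar\lambda_t$ and $\kappa_h=\psi'(x^h_\infty)$. The standardised counts form the $N\times T$ matrix
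$$X^i_t=(Y^i_t-\bar\lambda_t)/\sqrt{\bar\lambda_t}.$$

An *estimator* is a possibly randomised set of nodes $\hat A$ computed from $Y$ and the parameters. Its overlap is
$$\mathrm{Ov}(\hat A)=\Big|\frac1N\sum_{i\in\hat A}(u_i-a)\Big|,$$
which vanishes exactly when $\hat A$ contains the same fraction of every class. *Weak recovery is possible* if some estimators satisfy $\liminf\mathbb E\,\mathrm{Ov}(\hat A)>0$. It is *impossible* if $\mathbb E\,\mathrm{Ov}(\hat A)\to0$ for all estimators.

### 2.4 Heuristics and limiting functionals

An intensity differs from $\bar\lambda_t$ by three terms, each of order $N^{-1/2}$.

The first is feedback from the community totals. The series $U^\top X_t$ behaves like a Gaussian autoregression with kernel and spectral density
$$G_t^{h\ell}=\kappa_h\sqrt{\alpha_h\alpha_\ell}\,p^{\ell\to h}\phi^{\ell\to h}_t,\qquad f=(I-\hat G)^{-1}\big((I-\hat G)^{-1}\big)^*.$$
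With $B=f-I$, define
$$\Psi(Q)=\frac12\oint\big[\operatorname{tr}(BQ)-\log\det(I+BQ)\big],\qquad Q\in\mathcal Q.$$

The second term is constant in time and comes from the random in-degrees. The third varies in time and comes from the individual edges. For a node of class $h$, after rescaling, their variances are
$$v_h=\kappa_h^2\lambda_\infty\sum_\ell\alpha_\ell p^{\ell\to h}(1-p^{\ell\to h})\,\mathcal S(\phi^{\ell\to h})^2,\qquad v_h'=\kappa_h^2\sum_\ell\alpha_\ell p^{\ell\to h}(1-p^{\ell\to h})\sum_t(\phi_t^{\ell\to h})^2 .$$
Only $v_h$ survives when the graph is hidden. It enters through a problem with one node. Draw $h$ from $\alpha$ and observe, independently given $h$,
$$S\sim\mathcal N(0,1+\tau v_h),\qquad y\sim\mathcal N\big((2R)^{1/2}u(h),I\big),$$
where $R\succeq0$. Set
$$F_0(R)=\operatorname{tr}R-\mathrm I(h;S,y),\qquad J(Q)=\sup_{R\succeq0}\{\langle Q,R\rangle-F_0(R)\}.$$
On $\mathcal Q$ the function $J$ is convex and lower semicontinuous, with values in $[0,\log q]$. Finally, for $s\ge0$ and symmetric $R$, let
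$$F_\infty(s,R)=\max_{Q\in\mathcal Q}\{\langle Q,R\rangle-J(Q)+s\Psi(Q)\}.\tag{1}$$

## 3 Information in the counts as $N$ grows to infinity

### 3.1 Mutual information

Let $P_\sigma$ be the law of $Y$ given $\sigma$ and $E^N$, with the graph averaged out. Let $P_0$ be the mean-field law, under which the $Y^i_t$ are independent Poisson variables with means $\bar\lambda_t$.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\frac1N\mathrm{KL}(P_\sigma\|P_0)\longrightarrow \mathcal K:=\tau\Psi(I)+\frac12\sum_h\alpha_h\big(\tau v_h-\log(1+\tau v_h)\big).$$

*Proof.* See Sections B.2 and B.3.

Our main result allows for side information $y^R=(y_i)_{i\le N}$, where $y_i$ is $(2R)^{1/2}u_i$ plus independent standard Gaussian noise. The case $R=0$ is that of the counts alone.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every $R\succeq0$,*
$$\frac1N\mathrm I(\sigma;Y,y^R)\longrightarrow\min_{Q\in\mathcal Q}\Big\{J(Q)+\tau\big(\Psi(I)-\Psi(Q)\big)+\langle R,I-Q\rangle\Big\}.$$
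*If $R\succ0$ and the minimiser $Q^*$ is unique, then $N^{-1}\sum_i\mathbb E\operatorname{Cov}(u_i\mid Y,y^R)\to I-Q^*$.*

*Proof.* See Section B.4.

### 3.2 Weak recovery

If the $v_h$ are all equal, then $J$ does not depend on $\tau$. In that case we define
$$\tau_*=\inf\Big\{\frac{J(Q)}{\Psi(Q)-\Psi(Q_0)}:\ Q\in\mathcal Q,\ \Psi(Q)>\Psi(Q_0)\Big\}\in[0,\infty].$$
Otherwise we set $\tau_*=0$.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, weak recovery is impossible if $\tau<\tau_*$ and possible if $\tau>\tau_*$.*

*Proof.* See Section B.5.

## 4 Application: clustering in the symmetric model

### 4.1 Two communities

The model is *symmetric* if $\alpha_h=1/q$, the $\mu^h$ are equal, and $(p^{\ell\to h},\phi^{\ell\to h})$ equals $(p_{\rm in},\phi^{\rm in})$ for $\ell=h$ and $(p_{\rm out},\phi^{\rm out})$ otherwise. Then $\bar\lambda^h_t$, $\kappa_h=\kappa$ and $v_h$ do not depend on $h$. On $a^\perp$ the matrix $G_t$ acts as a scalar $g_t$, and we set
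$$g_t=\frac\kappa q\big(p_{\rm in}\phi_t^{\rm in}-p_{\rm out}\phi_t^{\rm out}\big),\qquad \beta=|1-\hat g|^{-2}-1 .$$
Assumption 2.1 gives $\mathcal S(|g|)\le\rho(\bar M)<1$, and therefore $\beta>-3/4$.

**Theorem 4.1.** *In the symmetric model with $q=2$, under Assumptions 2.1 and 2.2, weak recovery is possible if $\tau\oint\beta^2>1$ and impossible if $\tau\oint\beta^2\le1$.*

For example, if $g_1$ is the only non-zero coefficient, the critical observation time is
$$T=\frac{(1-g_1^2)^3}{g_1^2(1+g_1^2)(2-g_1^2)}\,N .$$

### 4.2 A spectral method and its complexity

Let $P_N$ and $P_T$ be the orthogonal projections that remove the mean in $\mathbb R^N$ and $\mathbb R^T$. Let $\mathsf A$ be the $T\times T$ matrix of the filter $x\mapsto x-g*x$. Define
$$X^\circ=N^{-1/2}P_NXP_T,\qquad \mathsf M=X^\circ(I-\mathsf A^\top\mathsf A)X^{\circ\top}.$$
A top eigenvector of $\mathsf M$ is a combination of nodes whose sum of squares is most reduced by subtracting the linear prediction.

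**Theorem 4.2.** *In the symmetric model with any $q\ge2$, suppose that Assumptions 2.1 and 2.2 hold and $\tau\oint\beta^2>1$. There is $c>0$ such that, with probability tending to one, every unit vector $v$ with $\langle v,\mathsf Mv\rangle\ge\lambda_{\max}(\mathsf M)-c$ satisfies*
$$|(I-Q_0)U^\top v|\ge c .$$
*Thresholding such a vector at a random level achieves weak recovery, at a total cost of $\mathcal O(NT\log N)$ arithmetic operations.*

The proofs of Theorems 4.1 and 4.2 are in Sections B.6 and B.7.

**Remark 4.3.** Taking $Q=I$ in the definition of $\tau_*$ gives $\tau_*\le 2\log q/\big((q-1)\oint\beta\big)$. For fixed $g\ne0$ and large $q$, this is smaller than $1/\oint\beta^2$. Thus Theorem 4.1 does not extend to all $q$.

## 5 Discussion

The variance $v'_h$ appears in none of the limits. On the time scale $T\asymp N$, the hidden graph matters only through its mean and its in-degree fluctuations. The latter can remove the threshold altogether, even though the mean-field intensities coincide.

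We have assumed known parameters, a dense graph and exact class sizes. The last restriction matters, because independent labels would perturb the class rates at the order $N^{-1/2}$ that carries the signal. The general estimator behind Theorem 3.3 takes exponential time, and we do not know whether the gap in Remark 4.3 can be closed efficiently.

## A Technical lemmata

**Lemma A.1.** *Let $\sigma$ have any law on $\mathcal C_N$, and let $\mathcal D$ be an observation such that $(\sigma,\mathcal D)$ is independent of the noise in $y^R$. Put*
$$\hat u_i=\mathbb E[u_i\mid\mathcal D,y^R],\qquad Q_R=\frac1N\sum_i\hat u_i\hat u_i^\top,\qquad F(R)=\operatorname{tr}R-\frac1N\mathrm I(\sigma;y^R\mid\mathcal D),$$
*and $\Omega_\delta=\operatorname{tr}[\nabla F(R+\delta I)-\nabla F(R)]$.*

*(a) $F$ is convex and is $C^2$ for $R\succ0$. Its gradient $\nabla F=\mathbb EQ_R$ lies in $\mathcal Q$ and is order-preserving.*

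*(b) If $w\in[-1,1]^N$ is independent of $\sigma$ given $(\mathcal D,y^R)$, then*
$$\mathbb E\Big|\frac1N\sum_iw_i(u_i-\hat u_i)\Big|^2\le\Omega_\delta+\frac q{2\delta N}.$$

*Proof.* For a Gaussian channel with signal-to-noise matrix $\mathsf S$, the mutual information is concave in $\mathsf S$. Its gradient is $\frac12\mathbb E\Gamma$ and its Hessian is $-\frac12\mathbb E[\Gamma\otimes\Gamma]$, where $\Gamma$ is the posterior covariance (Reeves, Pfister and Dytso, 2018). Here $\mathsf S=I_N\otimes2R$. Hence $\nabla F=\mathbb EQ_R$, with derivative $\frac2N\sum_{i,j}\mathbb E\,\Gamma_{ij}\Delta\Gamma_{ij}^\top$ in the direction $\Delta$. Jensen's inequality gives $Q_0\preceq Q_R\preceq I$. This proves (a).

For (b), add an independent observation $y'=y^{\delta I}$, which amounts to replacing $R$ by $R+\delta I$. Let $\hat u'_i$ be the new posterior means. The estimator $N^{-1}\sum_iw_iy'_i/\sqrt{2\delta}$ of $N^{-1}\sum_iw_iu_i$ has mean square error at most $q/(2\delta N)$. So does the conditional mean $N^{-1}\sum_iw_i\hat u'_i$. Moreover $N^{-1}\sum_i\mathbb E|\hat u'_i-\hat u_i|^2=\Omega_\delta$. Orthogonality of the two errors concludes. ∎

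The same identities show that $F_0$ is convex with gradient in $\mathcal Q$. Hence $F_\infty(0,R)=F_0(R)$ for $R\succeq0$.

**Lemma A.2.** *The resolvent $\mathcal R=\sum_{k\ge0}G^{*k}$ is summable, and $2\Psi(I)=\sum_{t\ge1}|\mathcal R_t|^2$. The function $\Psi$ is smooth near $\mathcal Q$. On $\mathcal Q$ its gradient is positive semidefinite and order-preserving.*

*Proof.* We have $\sum_t|G_t^{h\ell}|\le\sqrt{\alpha_h}\,\bar M_{h\ell}/\sqrt{\alpha_\ell}$, and the matrix on the right is similar to $\bar M$. Hence $\mathcal R$ is summable and $cI\preceq f\preceq CI$. Also, $\det(I-\sum_tG_tz^t)$ has no zero in $|z|\le1$ and equals $1$ at $z=0$. Jensen's formula gives $\oint\log\det f=0$, and Parseval's identity gives the value of $\Psi(I)$.

On $\mathcal Q$, $\det(I+BQ)=\det(I-Q+Q^{1/2}fQ^{1/2})$ is bounded below. The matrix $M=(I+BQ)^{-1}B$ is Hermitian, and
$$\nabla\Psi(Q)=\frac12\oint(B-M)=\frac12\oint BQ^{1/2}(I+Q^{1/2}BQ^{1/2})^{-1}Q^{1/2}B\succeq0 .$$
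Its derivative in the direction $\Delta$ is $\frac12\oint M\Delta M$. These integrals are real because $B(-\omega)=\overline{B(\omega)}$. ∎

**Lemma A.3.** *Let $F_N(s,R)$ be continuous on $[0,\tau]\times\{R\succeq0\}$ and $C^2$ for $R\succ0$, with $\partial_sF_N$ uniformly bounded. Suppose that $F_N$ is convex in $R$, with an order-preserving gradient in $\mathcal Q$. Let $\delta=N^{-1/4}$ and define $\Omega_\delta$ from $F_N(s,\cdot)$. Suppose that for large $N$ we have $|F_N(0,\cdot)-F_0|\le\varepsilon$ and, on each bounded set,*
$$|\partial_sF_N-\Psi(\nabla F_N)|\le\varepsilon+C(\Omega_\delta+\delta).\tag{2}$$
*Then $\limsup_N|F_N(\tau,R)-F_\infty(\tau,R)|\le(1+\tau)\varepsilon$ for all $R\succeq0$.*

*Proof. Lower bound.* Fix $Q_1\in\mathcal Q$ and put $V(Q)=\int_0^1\nabla\Psi(Q_1+\theta(Q-Q_1))\,d\theta$. Then $V\succeq0$, the derivative of $V$ preserves the positive semidefinite cone, and
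$$\langle V(Q),Q-Q_1\rangle=\Psi(Q)-\Psi(Q_1).\tag{3}$$
For $x>0$, solve
$$\partial_sR_x(s)=V\big(\nabla F_N(\tau-s,R_x(s))\big),\qquad R_x(0)=R+xI .$$
The solution stays bounded and positive definite. Its derivative in $x$ starts at $I$ and solves a linear equation whose coefficient preserves the cone. The Picard series therefore gives $\partial_xR_x\succeq I$, so $R_{x+\delta}\succeq R_x+\delta I$.

Let $k(x)=\operatorname{tr}\nabla F_N(\tau-s,R_x(s))\in[0,q]$. For $\eta>0$ we obtain
$$\int_\eta^{2\eta}\Omega_\delta(\tau-s,R_x(s))\,dx\le\int_\eta^{2\eta}\big(k(x+\delta)-k(x)\big)\,dx\le q\delta .$$
By (3),
$$\frac d{ds}\big[F_N(\tau-s,R_x(s))-\langle Q_1,R_x(s)\rangle\big]=-\Psi(Q_1)+\Psi(\nabla F_N)-\partial_sF_N .$$
At $s=\tau$ the bracket is at least $-J(Q_1)-\varepsilon$. Integrate in $s$, apply (2) and average over $x\in[\eta,2\eta]$. Letting $N\to\infty$ and then $\eta\to0$ gives
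$$\liminf_NF_N(\tau,R)\ge\langle Q_1,R\rangle-J(Q_1)+\tau\Psi(Q_1)-(1+\tau)\varepsilon .$$

*Upper bound.* Let $J_s(Q)=\sup_R\{\langle Q,R\rangle-F_\infty(s,R)\}$, the supremum being over all symmetric $R$. On $\mathcal Q$ we have $J_s\le J-s\Psi$ and $J_0=J$. Since $F_\infty$ is jointly convex, $s\mapsto J_s(Q)+s\Psi(Q)$ is concave. It is maximal at $s=0$, hence non-increasing. Set
$$F^\eta(s,R)=\max_{Q\in\mathcal Q}\Big\{\langle Q,R\rangle-J_s(Q)-\frac\eta2|Q|^2\Big\}.$$
Then $|F^\eta-F_\infty|\le q\eta/2$. The unique maximiser is $\nabla F^\eta$. It is continuous in $(s,R)$ and $\eta^{-1}$-Lipschitz in $R$. For $s'<s$, the monotonicity above yields
$$F^\eta(s,R)-F^\eta(s',R)\ge(s-s')\Psi(\nabla F^\eta(s',R)).\tag{4}$$

Let $C_1=\max_{\mathcal Q}\operatorname{tr}\nabla\Psi$ and maximise
$$F_N-F^\eta-\eta(\operatorname{tr}R-\log\det R)-\big(\varepsilon+(C_1+1)\eta\big)s$$
over $s\in[0,\tau]$ and $R\succ0$. Since $F_N-F^\eta$ is uniformly bounded, the maximum is attained with $R$ in a compact subset of the open cone that does not depend on $N$.

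At the maximum, $\nabla F_N=\nabla F^\eta+\eta(I-R^{-1})\preceq\nabla F^\eta+\eta I$. Hence $\Psi(\nabla F_N)\le\Psi(\nabla F^\eta)+C_1\eta$. Convexity and maximality also give
$$\delta\,\Omega_\delta\le F_N(s,R+2\delta I)-F_N(s,R)-2\delta\operatorname{tr}\nabla F_N(s,R)\le C_\eta\delta^2 .$$
If $s>0$, then (4) implies $\partial_sF_N\ge\Psi(\nabla F_N)+\varepsilon+\eta$, which contradicts (2) for large $N$. So $s=0$, and the maximum is at most $\varepsilon+q\eta/2$. Letting $\eta\to0$ proves the bound for $R\succ0$. It extends to $R\succeq0$ because the gradients are bounded. ∎

**Lemma A.4.** *Let $\bar X^i_t=(\Pi^i_t(\bar\lambda_t)-\bar\lambda_t)/\sqrt{\bar\lambda_t}$. Suppose that the $k$-th derivative of $\Phi:\mathbb R^{N\times T}\to\mathbb R$ in each single coordinate is bounded by $CN^{-k/2}$, for $k=1,2,3$. Then*
$$\log\mathbb Ee^{\Phi(\bar X)}=\log\int e^\Phi\, d\gamma+O(\sqrt N).$$

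*Proof.* The entries of $\bar X$ are independent, centred, of variance one and uniformly sub-exponential. Replace them by Gaussian variables one at a time. As a function of the entry $x$ being replaced, $e^\Phi$ differs from its second-order Taylor polynomial at $0$ by at most $CN^{-3/2}|x|^3e^{C|x|/\sqrt N}e^{\Phi|_{x=0}}$. Moreover $e^\Phi\ge e^{-C|x|/\sqrt N}e^{\Phi|_{x=0}}$. So each of the $NT$ replacements multiplies the expectation by $1+O(N^{-3/2})$. ∎

**Lemma A.5.** *Let $\operatorname{mmse}(r)$ be the least mean square error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $r$. Then*
$$\frac r{1+r}\le1-\operatorname{mmse}(r)\le\frac r{1+3r/4}.$$

*Proof.* The best linear estimator gives the first inequality. The second reads $\operatorname{mmse}(r)\ge(4-r)/(4+3r)$, so we may take $r<4$. For $Z\sim\mathcal N(0,r)$, a Gaussian shift gives
$$\operatorname{mmse}(r)=\mathbb E[1-\tanh(r+Z)]=e^{-r/2}\,\mathbb E[1/\cosh Z].$$
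By the Cauchy–Schwarz inequality,
$$\operatorname{mmse}(r)\ge e^{-r/2}\frac{(\mathbb Ee^{-Z^2/2})^2}{\mathbb E[e^{-Z^2}\cosh Z]}=\frac{\sqrt{1+2r}}{1+r}\exp\Big(-\frac r2-\frac r{2+4r}\Big).$$
The ratio of this bound to $(4-r)/(4+3r)$ equals $1$ at $r=0$. Its logarithmic derivative is
$$\frac{r\,(8+3r-4r^2+2r^3+6r^4)}{(1+r)(1+2r)^2(4-r)(4+3r)},$$
which is non-negative because $8+6r^4\ge4r^2$. ∎

## B Proofs

Throughout this appendix we condition on $E^N$. This changes probabilities by $o(1)$. It changes conditional entropies of $\sigma$ by at most $\log2+\mathbb P((E^N)^c)\,N\log q=O(1)$. Given $\sigma$, the rows of $\Xi$ remain independent, and the law is invariant under permutations within classes. The law of $\Xi$ has density at most $2$ with respect to the unconditioned one.

### B.1 Expansion of the intensities

Fix $\sigma$ and write
$$X=\bar X+D+\mathcal E,\qquad D^i_t=(\lambda^i_t-\bar\lambda_t)/\sqrt{\bar\lambda_t}.$$
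Given the graph and the past, the $\mathcal E^i_t$ are independent in $i$ and centred, with variances $|\lambda^i_t-\bar\lambda_t|/\bar\lambda_t$. Let
$$\bar z_t=U^\top\bar X_t,\qquad m_t=\sum_{k\ge1}\mathcal R_k\bar z_{t-k}.$$
For a node $i$ of class $h$, put
$$\zeta_i=\kappa_h\sqrt{N\lambda_\infty}\sum_\ell d^\ell_i\,\mathcal S(\phi^{\ell\to h}),\qquad r^i_t[X]=\frac{\kappa_h}{\sqrt N}\sum_j\tilde\xi^{j\to i}(\phi^{\sigma_j\to h}*X^j)_t .$$
We write $A_t\approx A'_t$ if $\|A_t-A'_t\|_{L^2}$ is bounded and tends to zero as $\min(N,t)\to\infty$, uniformly over nodes. Convolution with a summable kernel preserves this relation.

**Lemma B.1.** *We have $\|D^i_t\|_{L^4}\le CN^{-1/2}$, $r^i_t[X]\approx r^i_t[\bar X]$, and*
$$U^\top X_t\approx\bar z_t+m_t,\qquad \sqrt N D^i_t\approx\zeta_i+\langle u_i,m_t\rangle+r^i_t[\bar X].\tag{5}$$

*Proof.* For $i$ in class $h$,
$$x^i_t-\bar x^h_t=\sum_\ell d_i^\ell(\phi^{\ell\to h}*\bar\lambda)_t+\frac1N\sum_j\xi^{j\to i}\big(\phi^{\sigma_j\to h}*(Y^j-\bar\lambda)\big)_t.\tag{6}$$
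Let $e^i_t$ be its $L^4$ norm given $\Xi$. Split $Y-\bar\lambda=(\lambda-\bar\lambda)+(Y-\lambda)$. At each time, the second part is a sum of conditionally independent centred Poisson variables. Bounding its fourth moment gives
$$e^i_t\le C_0|d_i|+\frac LN\sum_j\xi^{j\to i}(|\phi^{\sigma_j\to h}|*e^j)_t+\frac C{\sqrt N}\Big(1+\max_{j,\,k<t}e^j_k\Big).$$
Choose $\nu<1$ and a positive vector $w$ with $\bar Mw\le\nu w$ entrywise. Let $\mathsf e\ge0$ be the least number such that $e^j_k\le C_0|d_j|+\mathsf e\,w_{\sigma_j}$ for all $j$ and all $k\le T$. On $E^N$,
$$\mathsf e\le(\nu+CN^{-1/4})\,\mathsf e+\frac CN\sum_j|d_j|+\frac C{\sqrt N}.$$
Since $\|d_j\|_{L^4}\le CN^{-1/2}$, the quantity (6) is $O(N^{-1/2})$ in $L^4$. This proves the first claim.

Next, $\mathcal E$ contributes $O(N^{-1/4})$ in $L^2$ to $r^i_t[X]$. For $D$, we use $\mathbb E\|\tilde\Xi\|^4\le CN^2$, where $\tilde\Xi=(\tilde\xi^{j\to i})$ (Vershynin, 2018, Theorem 4.4.5). It gives
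$$\frac1N\sum_i\mathbb E\Big|\frac1{\sqrt N}\sum_{j:\sigma_j=\ell}\tilde\xi^{j\to i}D^j_k\Big|^2\le N^{-2}\,\mathbb E\big[\|\tilde\Xi\|^2|D_k|^2\big]\le \frac CN .$$
By exchangeability the same bound holds for each $i$. Thus $r^i_t[X]\approx r^i_t[\bar X]$.

The $L^4$ bound allows us to linearise $\psi$ at $x^h_\infty$. With $z_t=U^\top X_t$, equation (6) becomes
$$\sqrt ND^i_t\approx\zeta_i+\langle u_i,(G*z)_t\rangle+r^i_t[\bar X].$$
Multiply by $u_i/N$ and sum over $i$. By independence of the edges, the terms in $\zeta$ and $r$ have second moments $O(1/N)$. Also $U^\top\mathcal E_t\approx0$. Hence $z\approx\bar z+G*z$, and convolution with $\mathcal R$ gives (5). ∎

### B.2 Upper bound in Proposition 3.1

Let $P_{\sigma,\Xi}$ be the law of $Y$ given the graph. The chain rule gives
$$\mathrm{KL}(P_\sigma\|P_0)=\mathbb E\,\mathrm{KL}(P_{\sigma,\Xi}\|P_0)-\mathrm I(\Xi;Y\mid\sigma).\tag{7}$$

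*The first term.* The relative entropy between Poisson laws with means $\lambda^i_t$ and $\bar\lambda_t$ is $\frac12(D^i_t)^2+O(|D^i_t|^3)$. The cubic terms sum to $O(\sqrt N)$ in expectation. In (5), $\zeta_i$ is orthogonal to the other two terms, whose covariance given $\Xi$ is $O(|d_i|)$. By Lemma A.2,
$$\frac1N\mathbb E\,\mathrm{KL}(P_{\sigma,\Xi}\|P_0)\longrightarrow\tau\Psi(I)+\frac\tau2\sum_h\alpha_h(v_h+v_h').\tag{8}$$

*The second term.* Let $\xi_i$ be row $i$ of $\Xi$. Independence of the rows gives
$$\mathrm I(\Xi;Y\mid\sigma)\ge\sum_i\mathrm I(\xi_i;Y\mid\sigma).$$
Fix $i$ in class $h$, and let $\eta$ be either $\xi_i$ or an independent copy. Define $\zeta(\eta)$ and $r_t(\eta)$ as $\zeta_i$ and $r^i_t[X]$, with $\eta$ in place of $\xi_i$. Consider the following three functions of $(\eta,Y)$:
$$\zeta(\eta),\qquad S=T^{-1/2}\sum_tX^i_t,\qquad\Theta=N^{-1/2}\sum_tX^i_t\,r_t(\eta).$$

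The proof of Lemma B.1 lets us replace $X$ by $\bar X$ in $r_t(\eta)$, up to $\approx$. For the independent copy, the contribution of $D$ is bounded directly by its variance. After this replacement, and given $(\Xi,\eta)$, the series $m_t$, $r_t(\xi_i)$ and $r_t(\eta)$ are summable filters of independent centred vectors with bounded fourth moments. Truncating the filters gives a law of large numbers for these series and their products. Therefore, in probability:

- the time averages of $m_t$, $r_t(\xi_i)$, $r_t(\eta)$ and $m_tr_t(\eta)$ tend to $0$;
- the time average of $r_t(\eta)^2$ tends to $v'_h$;
- the time average of $r_t(\eta)r_t(\xi_i)$ tends to $v'_h$ if $\eta=\xi_i$, and to $0$ for the copy.

Now split $X^i_t$ into $D^i_t$ and a martingale difference with conditional variance $\lambda^i_t/\bar\lambda_t$. The contribution of $D$ to $(S,\Theta)$ is determined by (5) and the limits above. By Lemma B.1, both $\max_t|\lambda^i_t-\bar\lambda_t|$ and $\max_tr_t(\eta)^2/N$ tend to $0$ in probability. So the martingale central limit theorem applies conditionally on $(\Xi,\eta)$, and
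$$(\zeta(\eta),S,\Theta)\Rightarrow\begin{cases}\big(\zeta,\ \sqrt\tau\zeta+Z_1,\ \tau v'_h+\sqrt{\tau v'_h}\,Z_2\big)&\text{if }\eta=\xi_i,\\[2pt] \big(\zeta',\ \sqrt\tau\zeta+Z_1,\ \sqrt{\tau v'_h}\,Z_2\big)&\text{for the copy.}\end{cases}\tag{9}$$
Here $\zeta,\zeta'\sim\mathcal N(0,v_h)$ and $Z_1,Z_2\sim\mathcal N(0,1)$ are independent.

The two cases correspond to the joint law of $(\xi_i,Y)$ and to the product of its marginals. Relative entropy decreases under maps and is weakly lower semicontinuous. Hence
$$\liminf\mathrm I(\xi_i;Y\mid\sigma)\ge\tfrac12\log(1+\tau v_h)+\tfrac12\tau v'_h .$$
Substituting this and (8) in (7), the terms in $v'_h$ cancel and we obtain
$$\mathrm{KL}(P_\sigma\|P_0)\le N\mathcal K+o(N).\tag{10}$$

### B.3 Reduction to a Gaussian model and lower bound in Proposition 3.1

Fix a block length $b$ and a truncation level $K$. From now on, $\varepsilon$ denotes quantities independent of $N$ with $\lim_{b\to\infty}\limsup_{K\to\infty}\varepsilon=0$. The symbols $o$ and $O$ refer to $N\to\infty$ at fixed $b$ and $K$.

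Let $n=\lfloor T/b\rfloor$ and let $X^{(k)}$ be the $k$-th block of $b$ columns of $X$. Choose a $b\times(b-1)$ matrix $V$ whose columns are orthonormal and orthogonal to constants. Put
$$W_k=X^{(k)}V,\qquad S_i=(nb)^{-1/2}\sum_{t\le nb}X^i_t .$$
Under $\gamma$, all these coordinates are independent standard Gaussian variables.

Let $\Sigma_b$ be the covariance of $(z_1,\dots,z_b)V$ for a stationary Gaussian series $z$ with spectral density $f$. Under $P_\sigma$, (5) and the central limit theorem for $\bar z_t$ give the first limit below, as $\min(N,k)\to\infty$. The second follows from (9):
$$U^\top W_k\Rightarrow\mathcal N(0,\Sigma_b),\qquad S_i\Rightarrow\mathcal N(0,1+\tau v_{\sigma_i}).\tag{11}$$
These covariances have spectra in an interval $[c_0,1/c_0]$ independent of $b$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For such a covariance $\Sigma$, let
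$$\vartheta_\Sigma(z)=\tfrac12\langle z,(I-\Sigma^{-1})z\rangle\,\chi\big(K^{-1}\log(1+|z|^2)\big)-\text{const},\qquad\int e^{\vartheta_\Sigma}d\gamma=1 .$$
This function is even and bounded, with bounded derivatives. Derivatives of the cut-off contribute at most $C/K$ to the norm of its Hessian. Thus, for large $K$ and with constants independent of $b$ and $K$,
$$|\nabla\vartheta_\Sigma(z)|\le C|z|,\qquad\nabla^2\vartheta_\Sigma\preceq(1-c_0/2)I.\tag{12}$$
By dominated convergence, $e^{\vartheta_\Sigma}\to d\mathcal N(0,\Sigma)/d\gamma$ in $L^{1+c_0}(\gamma)$ as $K\to\infty$.

Write $\vartheta=\vartheta_{\Sigma_b}$ and $\vartheta_h=\vartheta_{1+\tau v_h}$. For a $q\times q$ matrix $O$ with $\|O\|\le1$, define
$$\mathsf L_O(z)=\int e^{\vartheta(Oz+(I-OO^\top)^{1/2}z')}\gamma(dz'),\qquad\Psi_{b,K}(Q)=\frac1b\int\mathsf L_{Q^{1/2}}\log\mathsf L_{Q^{1/2}}\,d\gamma .$$
Conditional expectation is a contraction of $L^{1+c_0}$. Hence, as $K\to\infty$ and uniformly in $Q$, $b\Psi_{b,K}(Q)$ tends to the relative entropy of $\mathcal N(0,I+Q^{1/2}(\Sigma_b-I)Q^{1/2})$ with respect to $\gamma$. Here $Q$ acts on each column.

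That covariance is a compression, of codimension $q$, of the block Toeplitz matrix with symbol $I+Q^{1/2}BQ^{1/2}$. Szegő's theorem, interlacing and equicontinuity in $Q$ give
$$\sup_{\mathcal Q}|\Psi_{b,K}-\Psi|\le\varepsilon.\tag{13}$$

Define
$$H_\sigma(X)=\sum_{k\le n}\vartheta(U_\sigma^\top W_k)+\sum_i\vartheta_{\sigma_i}(S_i).$$
Then $\int e^{H_\sigma}d\gamma=1$. By (11), the preceding limits and Lemma A.4,
$$\mathbb E_{P_\sigma}H_\sigma\ge N(\mathcal K-\varepsilon)-o(N),\qquad\log\mathbb E_{P_0}e^{H_\sigma}=O(\sqrt N).\tag{14}$$
For bounded $\Phi$ we have the entropy inequality
$$\mathbb E_{P_\sigma}\Phi\le\mathrm{KL}(P_\sigma\|P_0)+\log\mathbb E_{P_0}e^\Phi.\tag{15}$$
Taking $\Phi=H_\sigma$ completes the proof of Proposition 3.1. ∎

Let $\mathbb G$ be the model in which $\sigma$ is uniform and $X$ has law $\mathbb G_\sigma=e^{H_\sigma}\gamma$. Its posterior is
$$\pi(\sigma')\propto\exp\Big(H_{\sigma'}(X)+\sum_i\langle y_i,(2R)^{1/2}u(\sigma'_i)\rangle\Big).$$
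The same formula can be evaluated on the Poisson data.

**Lemma B.2.** *Uniformly over non-empty sets $\mathcal A\subset\mathcal C_N$, which may depend on $\sigma$,*
$$|\mathbb E\log\pi(\mathcal A)-\mathbb E_{\mathbb G}\log\pi(\mathcal A)|\le\varepsilon N+o(N).$$
*Moreover, $|\mathrm I(\sigma;Y,y^R)-\mathrm I_{\mathbb G}(\sigma;X,y^R)|\le\varepsilon N+o(N)$.*

*Proof.* Fix $\sigma$. Let $\Phi(X)$ be the average of $\log\pi(\mathcal A)$ over $y^R$, centred under $\mathbb G_\sigma$. Each entry of $X$ enters at most two terms of $H_{\sigma'}$, with coefficients $O(N^{-1/2})$. Hence Lemma A.4 applies to $H_\sigma+s\Phi$ for $|s|\le1$. Combining it with (10), (14) and (15) gives
$$s\,\mathbb E_{P_\sigma}\Phi\le\varepsilon N+\log\mathbb E_{\mathbb G_\sigma}e^{s\Phi}+o(N).\tag{16}$$

We bound the last expectation with constants independent of $b$, $K$ and $\mathcal A$. The terms of $H_\sigma$ act on orthogonal subspaces. By (12), $\mathbb G_\sigma$ is symmetric and uniformly strongly log-concave, so it satisfies a logarithmic Sobolev inequality. By Bobkov and Götze (1999), this implies
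$$\mathbb E_{\mathbb G_\sigma}e^{\varphi}\le\mathbb E_{\mathbb G_\sigma}e^{C|\nabla\varphi|^2}\qquad\text{for every smooth centred }\varphi .$$
In particular, linear functions are sub-Gaussian. Thus $\mathbb E_{\mathbb G_\sigma}e^{c|PX|^2}\le2^{\operatorname{rank}P}$ for every orthogonal projection $P$. By (12),
$$|\nabla\Phi|^2\le C\max_{\sigma'}\Big(\sum_k|U_{\sigma'}^\top W_k|^2+\sum_iS_i^2\Big).$$
This is a maximum over at most $q^N$ projections of rank at most $qT+N$. Therefore $\mathbb E_{\mathbb G_\sigma}e^{c|\nabla\Phi|^2}\le e^{CN}$. Jensen's inequality then gives $\log\mathbb E_{\mathbb G_\sigma}e^{s\Phi}\le Cs^2N$ for $|s|\le c$. Taking $s=\pm\sqrt\varepsilon$ in (16) proves the first claim.

For the second claim, let $\tilde P_\sigma\propto e^{H_\sigma}P_0$. Its normalising constant does not depend on $\sigma$, so its posterior is also $\pi$. By (10) and (14), $\mathrm{KL}(P_\sigma\|\tilde P_\sigma)\le\varepsilon N+o(N)$. By the chain rule, this bounds the expected relative entropy of the true posterior with respect to $\pi$. So the conditional entropy of $\sigma$ is within $\varepsilon N+o(N)$ of $-\mathbb E\log\pi(\sigma)$. Now apply the first claim with $\mathcal A=\{\sigma\}$. ∎

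### B.4 Proof of Theorem 3.2

Consider the model $\mathbb G$ with a Poisson number of blocks, of mean $sN/b$. The variables $S_i$ and $y^R$ are unchanged. Let $\mathcal D$ denote all these data, and let $Z$ be their likelihood ratio with respect to $\gamma$, averaged over labellings. Set
$$F_N(s,R)=\frac1N\mathbb E\log Z-\sum_h\alpha_h\int\vartheta_he^{\vartheta_h}d\gamma=\operatorname{tr}R+s\Psi_{b,K}(I)-\frac1N\mathrm I(\sigma;\mathcal D).\tag{17}$$
We check the hypotheses of Lemma A.3. Those on the gradient follow from Lemma A.1(a). Constants may now depend on $b$, $K$ and a bound on $R$.

*Initial condition.* At $s=0$, the data of different nodes are independent given $\sigma$. Their joint law has density at most $(N+1)^q$ with respect to the product of its marginals. Indeed, independent labels have the prescribed class sizes with probability at least $(N+1)^{-q}$. Hence the mutual information is the sum of the one-node informations, up to $q\log(N+1)$.

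Also, $e^{\vartheta_h}\gamma\to\mathcal N(0,1+\tau v_h)$ in total variation as $K\to\infty$. The conditional entropy of a $q$-valued variable is uniformly continuous for that distance. Thus $|F_N(0,\cdot)-F_0|\le\varepsilon$ for large $N$.

*Concentration of the overlap.* Let $Q$ be the matrix $Q_R$ of Lemma A.1 for the data $\mathcal D$, so that $\mathbb EQ=\nabla F_N$. Let $\sigma'$ be a posterior sample, with code vectors $u'_i$. Then
$$U_\sigma^\top U_{\sigma'}-Q=\frac1N\sum_i(u_i-\hat u_i)u_i'^\top+\frac1N\sum_i\hat u_i(u'_i-\hat u_i)^\top .$$
The labellings $\sigma$ and $\sigma'$ are independent and identically distributed given $\mathcal D$. Lemma A.1(b) therefore bounds the mean square of each sum by $C(\Omega_\delta+1/(\delta N))$.

Now take a unit vector $e$ and $\Delta=\delta ee^\top$. Let $Z'$ be the likelihood ratio after adding an independent observation $y^\Delta$. Applying Lemma A.1(a) conditionally on $\mathcal D$ shows that
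$$\frac1N\mathbb E[\log Z'\mid\mathcal D]-\frac1N\log Z-\langle\Delta,Q\rangle$$
is non-negative and has expectation at most $\delta\Omega_\delta$.

The laws of $\log Z$ and $\log Z'$ given $\sigma$ do not depend on $\sigma$. Both change by a bounded amount when one block is added or when one $W_k$ or $S_i$ is modified. Both are $C\sqrt N$-Lipschitz in the Gaussian noise. By the Efron–Stein and Poincaré inequalities, their variances are $O(N)$. Therefore
$$\mathbb E|\langle e,(Q-\mathbb EQ)e\rangle|\le2\Omega_\delta+C/(\delta\sqrt N).$$
Since $Q$ is bounded, the choice $\delta=N^{-1/4}$ gives
$$\mathbb E|U_\sigma^\top U_{\sigma'}-\nabla F_N|^2\le C(\Omega_\delta+\delta).\tag{18}$$

*Derivative in $s$.* The predictive density of a new block is $\mathsf p(W)=\mathbb E[e^{\vartheta(U^\top W)}\mid\mathcal D]\in[1/C,C]$. Differentiating the Poisson weights gives
$$\partial_sF_N=\frac1b\,\mathbb E\int\mathsf p\log\mathsf p\,d\gamma .$$
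For an integer $k$, $\mathbb E\int\mathsf p^kd\gamma$ is the expectation of a fixed continuous function of the overlaps $U_{\sigma^j}^\top U_{\sigma^l}$ of $k$ posterior samples. When all overlaps with $j\ne l$ equal $Q'\in\mathcal Q$, this function equals $\int\mathsf L_{Q'^{1/2}}^k\,d\gamma$. Approximate $x\log x$ uniformly by polynomials on $[1/C,C]$. Uniform continuity, (18) and (13) then give (2).

Lemma A.3 yields
$$\limsup_N|F_N(\tau,R)-F_\infty(\tau,R)|\le\varepsilon.\tag{19}$$
Replacing the Poisson number of blocks by $n$ changes $\mathbb E\log Z$ by $o(N)$. Combine (13), (17), (19) and Lemma B.2, then let $K\to\infty$ and $b\to\infty$. We obtain
$$\frac1N\mathrm I(\sigma;Y,y^R)\to\operatorname{tr}R+\tau\Psi(I)-F_\infty(\tau,R),$$
which is the stated formula. The last claim follows from Lemma A.1(a), because the gradients of convergent convex functions converge wherever the limit is differentiable. ∎

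### B.5 Proof of Theorem 3.3

Suppose first that the $v_h$ are not all equal, and take $\hat A=\{i:|\sum_tX^i_t|>\sqrt T\}$. By (9), the limiting probability that a node belongs to $\hat A$ is a strictly increasing function of $v_h$. So the expectation of $N^{-1}\sum_{i\in\hat A}(u_i-a)$ has a non-zero limit, and weak recovery is possible.

Assume from now on that the $v_h$ are equal. Then $F_0(0)=0$ and $\nabla F_0(0)=Q_0$, so $J(Q_0)=0$. For $Q\neq Q_0$ in $\mathcal Q$ we have $\operatorname{tr}Q>1$, and testing with a small multiple of $I$ gives $J(Q)>0$.

*Impossibility.* If $\tau<\tau_*$, then $Q_0$ is the unique maximiser in (1) at $(\tau,0)$. We use only this property. Apply Lemma A.1 with $\mathcal D=Y$, $R=0$ and $w_i=\mathbf 1_{\{i\in\hat A\}}$. Since $N^{-1}\sum_i\mathbb E|\hat u_i-a|^2=\operatorname{tr}\nabla F(0)-1$, orthogonality gives
$$\mathbb E\,\mathrm{Ov}(\hat A)^2\le\operatorname{tr}\nabla F(\delta I)-1+\frac q{2\delta N}.$$
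For fixed $\delta$, let $Q^\delta$ be a maximiser in (1) at $(\tau,2\delta I)$. Convexity and Theorem 3.2 give
$$\limsup_N\operatorname{tr}\nabla F(\delta I)\le\frac{F_\infty(\tau,2\delta I)-F_\infty(\tau,\delta I)}\delta\le\operatorname{tr}Q^\delta .$$
By compactness, lower semicontinuity of $J$ and uniqueness, $Q^\delta\to Q_0$ as $\delta\to0$. Hence $\mathbb E\,\mathrm{Ov}(\hat A)^2\to0$.

*Achievability.* If $\tau>\tau_*$, then $c_1=F_\infty(\tau,0)-\tau\Psi(Q_0)>0$. Take $R=0$. The terms $\vartheta_h$ cancel from $\pi$, so $\pi(\mathcal A)=Z(\mathcal A)/Z(\mathcal C_N)$, where
$$Z(\mathcal A)=\frac1{|\mathcal C_N|}\sum_{\sigma'\in\mathcal A}\prod_{k\le n}e^{\vartheta(U_{\sigma'}^\top W_k)}.$$
By (19), $N^{-1}\mathbb E_{\mathbb G}\log Z(\mathcal C_N)\ge F_\infty(\tau,0)-\varepsilon-o(1)$.

Let $\mathcal A=\{\sigma':|U_{\sigma'}^\top U_\sigma-Q_0|\le\eta\}$, which is non-empty for large $N$. Under $\mathbb G$, condition on the variables $U_\sigma^\top W_k$. The $k$-th factor then has mean $\mathsf L_O(U_\sigma^\top W_k)$, with $O=U_{\sigma'}^\top U_\sigma$. Jensen's inequality gives
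$$\mathbb E_{\mathbb G}\log Z(\mathcal A)\le n\int\sup_{|O-Q_0|\le\eta,\ \|O\|\le1}\log\mathsf L_O\;e^\vartheta\, d\gamma .$$
As $\eta\to0$, the integral tends to $\int e^\vartheta\log\mathsf L_{Q_0}\,d\gamma$. This equals $b\Psi_{b,K}(Q_0)$, because $Q_0$ is a projection.

Choose $b$, then $K$, then $\eta$. By (13) and Lemma B.2, the Poisson data satisfy $\mathbb E[-\log\pi(\mathcal A)]\ge c_1N/2$ for large $N$. Since $0\le-\log\pi(\mathcal A)\le CN$, a sample $\hat\sigma$ from $\pi$ lies outside $\mathcal A$ with probability bounded away from zero.

Row $\ell$ of $U_{\hat\sigma}^\top U_\sigma-Q_0$ has norm $\alpha_\ell^{-1/2}\,\mathrm{Ov}(\{i:\hat\sigma_i=\ell\})$. A uniformly chosen class of $\hat\sigma$ therefore achieves weak recovery. ∎

### B.6 Proof of Theorem 4.1

Let $e=(1,-1)^\top/\sqrt2$. Then $u_i=a\pm e$, and $\mathcal Q$ consists of the matrices $Q(m)=Q_0+m\,ee^\top$ with $0\le m\le1$. The one-node channel transmits a sign at signal-to-noise ratio $r=2\langle e,Re\rangle$. The I-MMSE identity gives
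$$J(Q(m))=\sup_{r\ge0}\frac12\int_0^r\big(m-1+\operatorname{mmse}(x)\big)\,dx .$$
By Lemma A.5 and the equality case of Young's inequality,
$$\frac12\int_0^m\frac{x\,dx}{1-3x/4}\le J(Q(m))\le\frac12\int_0^m\frac{x\,dx}{1-x}.\tag{20}$$
On the other hand,
$$\Psi(Q(m))-\Psi(Q_0)=\frac12\int_0^m\Big(\oint\frac{\beta^2x}{1+\beta x}\Big)dx .$$

Suppose that $\tau\oint\beta^2\le1$. Since $\beta>-3/4$, the lower bound in (20) gives $\tau\big(\Psi(Q(m))-\Psi(Q_0)\big)<J(Q(m))$ for all $m>0$. So $Q_0$ is the unique maximiser, and Section B.5 shows that weak recovery is impossible.

As $m\to0$ we have $J(Q(m))\sim m^2/4$ and $\Psi(Q(m))-\Psi(Q_0)=(m^2/4)\oint\beta^2+o(m^2)$. Hence $\tau\oint\beta^2>1$ implies $\tau>\tau_*$, and Theorem 3.3 applies. ∎

### B.7 Proof of Theorem 4.2

Let $P_c=U(I-Q_0)U^\top$ and $P_\perp=I-UU^\top$, so that $P_N=P_c+P_\perp$.

*Step 1: linearisation in operator norm.* By (5),
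$$X=\bar X+Um+N^{-1/2}\zeta\mathbf 1^\top+N^{-1/2}r[\bar X]+\mathcal E,$$
up to a matrix of Frobenius norm $o_{\mathbb P}(\sqrt N)$. The term in $\zeta$ is removed by $P_T$. A matrix with independent centred entries and bounded fourth moments has expected norm $O(\sqrt N)$ (Latała, 2005). Hence $\|\bar X\|=O_{\mathbb P}(\sqrt N)$ and
$$\|N^{-1/2}r[\bar X]\|\le CN^{-1}\|\tilde\Xi\|\,\|\bar X\|=O_{\mathbb P}(1).$$

Let $V^i_t=|\lambda^i_t-\bar\lambda_t|/\bar\lambda_t$. The noncommutative Burkholder–Rosenthal inequality (Junge and Xu, 2003), in the Schatten norm of order $6$, gives
$$\mathbb E\|\mathcal E\|^6\le C\,\mathbb E\Big[\sum_i\Big(\sum_tV^i_t\Big)^3+\sum_t\Big(\sum_iV^i_t\Big)^3+\sum_{i,t}|\mathcal E^i_t|^6\Big]\le CN^{5/2}.$$
So $\|\mathcal E\|=o_{\mathbb P}(\sqrt N)$. Since $G$ acts as $g$ on $a^\perp$, we conclude that $\|X^\circ-\mathcal T\|\to0$ in probability, where
$$\mathcal T=N^{-1/2}\big(P_\perp\bar X+P_c\bar X\mathsf A^{-\top}\big)P_T .$$
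We now replace $X^\circ$ by $\mathcal T$ in the definition of $\mathsf M$.

*Step 2: Gaussian noise.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1, unbounded case). Let $\mathcal L=Z_0+\sum_jZ_j$ be self-adjoint of size $d$, with $Z_0$ deterministic and the $Z_j$ independent and centred. Put
$$\mathsf s^2=\|\mathbb E(\mathcal L-Z_0)^2\|,\qquad \mathsf s_*^2=\sup_{|v|=|w|=1}\mathbb E|\langle v,(\mathcal L-Z_0)w\rangle|^2,\qquad \mathsf r^2=\mathbb E\max_j\|Z_j\|^2 .$$
Suppose that $\mathsf r(\log d)^3\le c\,\mathsf s$. Then the expected Hausdorff distance between the spectrum of $\mathcal L$ and that of a Gaussian matrix with the same mean and covariance is at most $C(\mathsf s_*\sqrt{\log d}+\mathsf r^{1/6}\mathsf s^{5/6}\log d)$.

Apply this to
$$\mathcal L_\lambda=\begin{pmatrix}\lambda I&\mathcal T&\mathcal T\mathsf A^\top\\ \mathcal T^\top&I&0\\ \mathsf A\mathcal T^\top&0&-I\end{pmatrix},$$
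which is affine in the independent entries of $\bar X$. Here $\mathsf s\asymp1$, $\mathsf s_*=O(N^{-1/2})$ and $\mathsf r=O(N^{-1/2}\log N)$, so the distance tends to $0$. In particular $\|\mathcal T\|\le C$ with probability tending to one.

On that event, $\mathcal L_\lambda$ is congruent to $\operatorname{diag}(\lambda-\mathsf M,I,-I)$ through a bounded matrix with bounded inverse. Their least singular values are therefore comparable. Letting $\lambda$ range over a fine finite grid shows that $\lambda_{\max}(\mathsf M)$ changes by $o_{\mathbb P}(1)$ when $\bar X$ is made Gaussian. The same argument applies to $P_\perp\mathsf MP_\perp$. In Steps 3 and 4 we take $\bar X$ to be Gaussian.

*Step 3: the bulk.* Let $\mathsf W=P_T(I-\mathsf A^\top\mathsf A)P_T$. Its eigenvalues $w_k$ lie in $[-3,1-c]$. By Szegő's theorem, their empirical law tends to that of $w(\omega)=1-|1-\hat g|^2=\beta/(1+\beta)$. For $x\ge1$ put
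$$\Lambda(x)=x+\tau\oint\frac{xw}{x-w}.$$
This function is strictly convex and tends to infinity. Moreover $\Lambda(1)=1+\tau\oint\beta\ge1$ and $\Lambda'(1)=1-\tau\oint\beta^2<0$. So it has a minimiser $x_0>1$, and $\Lambda(x_1)=\Lambda(1)$ for some $x_1>x_0$.

On the range of $P_\perp$, the matrix $P_\perp\mathsf MP_\perp$ is $\mathsf M'=\Gamma\mathsf W\Gamma^\top/N$, where $\Gamma$ is a standard Gaussian matrix of size $(N-q)\times T$. Let $Z\in\mathbb R^T$ and $Z'\in\mathbb R^{N-q}$ be independent standard Gaussian vectors, and let $\mathcal Y\subset\mathbb R^T$ be compact. The min–max comparison of Gordon (1988), applied to $\min_{|v|=1,\,y\in\mathcal Y}\max_{|v'|=1}\langle v',\Gamma^\top v-y\rangle$, gives
$$\mathbb P\big(\Gamma^\top v\in\mathcal Y\text{ for some unit }v\big)\le2\,\mathbb P\big(\operatorname{dist}(Z,\mathcal Y)\le|Z'|\big).$$
For $|y-Z|\le|Z'|$, completing the square gives
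$$\langle y,\mathsf Wy\rangle\le x_0|Z'|^2+\langle Z,x_0\mathsf W(x_0-\mathsf W)^{-1}Z\rangle=N\Lambda(x_0)+o_{\mathbb P}(N).$$
Take $\mathcal Y=\{y:|y|\le C\sqrt N,\ \langle y,\mathsf Wy\rangle\ge N(\Lambda(x_0)+\eta)\}$ for any $\eta>0$. We obtain
$$\lambda_{\max}(\mathsf M')\le\Lambda(x_0)+o_{\mathbb P}(1).\tag{21}$$
The same bound holds if any one $w_k$ is replaced by $0$.

*Step 4: the outlier.* Fix $x\in(x_0,x_1)$ and $\lambda=\Lambda(x)>\Lambda(x_0)$. The Stieltjes transform $\mathsf m$ of the limiting spectral law of $\mathsf M'$ solves
$$\lambda=\frac1{\mathsf m}+\tau\oint\frac w{1-w\mathsf m}$$
(Silverstein and Bai, 1995). Outside the support, the relevant solution is the one with $\Lambda'(1/\mathsf m)>0$ (Silverstein and Choi, 1995). Together with (21), this gives $N^{-1}\operatorname{tr}(\lambda-\mathsf M')^{-1}\to1/x$.

Let $\Gamma_k$ be the columns of $\Gamma$ in an eigenbasis of $\mathsf W$. By the Sherman–Morrison formula,
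$$N^{-1}\Gamma_k^\top(\lambda-\mathsf M')^{-1}\Gamma_k=(x-w_k)^{-1}+o_{\mathbb P}(1).$$
The probability bounds are uniform in $k$, and these quantities are all bounded with probability tending to one. So the estimate may be averaged over $k$.

Take a unit vector $e$ in the range of $P_c$ and put $z=\mathsf A^{-1}\bar X^\top e$. This vector is Gaussian and independent of $\Gamma$. Its covariance $(\mathsf A^\top\mathsf A)^{-1}$ differs from $(I-\mathsf W)^{-1}$ by a bounded matrix of bounded rank.

Compress $\lambda-\mathsf M$ to the span of $e$ and the range of $P_\perp$. The Schur complement at $e$ is
$$\lambda-\frac1Nz^\top\Big[\mathsf W+\frac1N\mathsf W\Gamma^\top(\lambda-\mathsf M')^{-1}\Gamma\mathsf W\Big]z .$$
By concentration of Gaussian quadratic forms, it converges in probability to
$$\Lambda(x)-\tau\oint\frac{xw}{(1-w)(x-w)}=\frac{x\,(\Lambda(x)-\Lambda(1))}{x-1}<0 .$$
Thus $\lambda_{\max}(\mathsf M)>\lambda$ with probability tending to one. Letting $x\uparrow x_1$ gives $\lambda_{\max}(\mathsf M)\ge\Lambda(1)-o_{\mathbb P}(1)$.

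*Step 5: conclusion.* We return to the Poisson data. For every unit vector $v$, Steps 1 to 3 give
$$\langle v,\mathsf Mv\rangle\le\max(0,\Lambda(x_0))+3\|\mathsf M\|\,|P_cv|+o_{\mathbb P}(1).$$
Since $\Lambda(1)>\max(0,\Lambda(x_0))$ and $|P_cv|=|(I-Q_0)U^\top v|$, the first claim follows from Step 4.

Let $\hat A_\theta=\{i:\sqrt Nv_i>\theta\}$. Using $\sum_i(u_i-a)=0$ and $|v|=1$, we have
$$\int_{-\theta_0}^{\theta_0}\frac1N\sum_{i\in\hat A_\theta}(u_i-a)\,d\theta=(I-Q_0)U^\top v+O(1/\theta_0).$$
For a large constant $\theta_0$, the right-hand side has norm at least $c/2$. Drawing $\theta$ from $\mathcal N(0,1)$ therefore gives an expected overlap bounded away from zero.

Finally, $\mathcal O(\log N)$ power iterations of $\mathsf M+CI$ from a Gaussian vector produce a suitable $v$ with probability tending to one. Each iteration costs $\mathcal O(NT+T^2)=\mathcal O(NT)$ operations. ∎
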